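# A sharp two-thirds stability condition for networks of unreliable retrial queues with two-way communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In retrial queues with two-way communication, the party at the far end of an outgoing call is usually assumed to be free. We study a finite network in which the servers also call one another, so that a call may need two idle servers and is redialed until it finds them. Arrivals are Poisson, retrial times are exponential, service and repair times have densities and finite means, and both parties wait while a failure is repaired. We prove that the network is stable whenever the load of every server is below $2/3$, for every graph and all retrial rates. This constant cannot be improved. For bipartite networks in which each server on one side has at most two partners, the exact condition is that all loads are below one. In general, however, redialing does not attain capacity: for any retrial rates, a seven-server network with exponential service is unstable at some loads strictly inside the capacity region.

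**Keywords** Retrial queueing network · Server breakdown · Coupled switching · Stability · Matching

**Mathematics Subject Classification** 60K25 · 90B22 · 05C70

## 1 Introduction

A telephone line is used both to receive calls and to place them. Retrial queues with this feature, known as coupled switching or two-way communication, go back to Falin (1979) and are now standard models of blended call centers. Their basic conclusion is that redialing costs no capacity, because a large orbit refills an idle server almost at once. When operators, offices or subscribers call each other, this argument fails. One server's outgoing call is then another's incoming call, and a server can stand idle in front of a large backlog because its partners are busy.

For a single service facility the theory is well developed. Artalejo and Phung-Duc (2012, 2013) analyzed the Markovian and $M/G/1$ models, and Morozov and Phung-Duc (2017) studied the stability of multiclass systems. Senthil Kumar, Dadlani and Kim (2015) added active breakdowns. They showed that the unreliable $M/G/1$ model is stable exactly when the incoming load, repairs included, is below one. Their condition involves neither the retrial rate nor the outgoing calls. We ask what remains of it when both ends of a call are such servers.

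The calls in progress then form a matching, so the closest earlier results concern switches and wireless networks. Maximal matchings guarantee one half of capacity (Dai and Prabhakar 2000; Lin and Shroff 2006), as does sampling in proportion to queue lengths (Gong et al. 2019). Designed protocols do better by exchanging messages (Modiano et al. 2006; Sanghavi et al. 2007), or by using access rates that adapt slowly or grow more slowly than any power of the backlog (Jiang and Walrand 2010; Ghaderi and Srikant 2010; Shah and Shin 2012).

Independent redialing makes the attempt rate linear in the backlog. Bonald and Feuillet (2010) proved that linear rates attain capacity under the assumption that the schedule reaches equilibrium instantly. Ghaderi, Borst and Whiting (2014) proved that superlinear activity can be unstable on general conflict graphs. For linear rates and matching constraints, we know of no earlier guarantee above one half on all graphs without such a separation of time scales.

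The aim of this paper is to find the best stability condition that can be stated as a common bound on the server loads. In the model of Sect. 2 this bound is $2/3$. By the edge-coloring theorem of Shannon (1949) and the example of a triangle, it is also the best bound available to a central scheduler. The reason uncoordinated callers reach it is that their redialing carries out an augmenting-path search among the longest orbits. Our proof combines this observation with the fluid method of Dai (1995) and the Gallai–Edmonds theorem. Tracking the total fluid backlog, and deriving instability from the persistent use of an inefficient schedule, are ideas found in Ghaderi et al. (2014).

Section 2 describes the model, and Sect. 3 proves the two-thirds condition. Section 4 gives the exact condition for a class of bipartite networks, together with reliability indices. Section 5 presents the unstable example, and Sect. 6 concludes.

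## 2 System model formulation

Let $V$ be a finite set of servers and $E$ a finite set of call classes. An *external* class needs one specified server. An *internal* class needs two specified servers, which are then called *partners*. A class is *available* when all the servers it needs are idle.

Calls of class $e$ arrive in a Poisson process of rate $\lambda_e>0$. A call starts at once if its class is available. Otherwise it joins orbit $e$, where it occupies no server and retries at rate $\nu_e>0$ until it succeeds. In addition, an idle server $v$ places *outgoing* calls to outside customers at rate $\alpha_v\ge0$. These have no orbit. We write $E^+$ for $E$ together with one outgoing class for each $v$ with $\alpha_v>0$.

The service time of class $e\in E^+$ has a density and finite mean $\mu_e$. Failures occur at rate $\beta_e\ge 0$ during service, and repair times have a density and finite mean $\gamma_e$. All servers of the call remain engaged during a repair, after which service resumes. All these random elements are independent. The *holding time* $B_e$, which includes repairs, therefore has a continuous distribution with mean $b_e=\mu_e(1+\beta_e\gamma_e)$. The loads of a class and of a server are
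$$\rho_e=\lambda_e b_e,\qquad \rho(v)=\sum_{e\in E,\ e\ni v}\rho_e .$$
Outgoing calls to outside customers are not counted in $\rho(v)$.

Let $N_e(t)$ be the size of orbit $e$. Class $e$ makes attempts at rate
$$z_e(t)=\lambda_e+\nu_eN_e(t),$$
and an attempt succeeds if the class is available. For the outgoing class of $v$, put $z_e=\alpha_v$. The Markov state $X(t)$ consists of the orbit sizes, the calls in progress and their remaining holding times. Its size $|X|$ is $\sum_e b_eN_e$ plus the sum of the remaining holding times.

The network is *stable* if the empty state is reached in finite mean time from every state and has a finite mean return time. The process is then regenerative and converges to a unique stationary distribution.

We form a graph $G$ with edge set $E$ by giving each external class a *dummy* vertex as its second end. Parallel edges are allowed. The dummy of $e$ has load $\rho_e$ and is idle whenever no call of class $e$ is in progress. The classes of $E$ in progress form a matching $M(t)$ of $G$. A vertex is *free* if $M(t)$ does not cover it. Thus a free server is either idle or making an outgoing call.

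The *capacity region* $\Lambda$ consists of the load vectors $\rho$ such that $(1+\eta)\rho$ is a convex combination of indicator vectors of matchings, for some $\eta>0$. In a stable network, class $e$ is in progress for a fraction $\rho_e$ of the time, and the empty matching has positive probability. Hence
$$\text{stability}\ \Longrightarrow\ \rho\in\Lambda\ \Longrightarrow\ \rho(v)<1\ \text{ for all }v. \tag{1}$$

## 3 Stability condition

**Theorem 1.** *Every network of Sect. 2 with $\rho(v)<2/3$ for all $v\in V$ is stable. The statement becomes false if $<$ is replaced by $\le$.*

For the second assertion, take three servers joined in a triangle by three classes of load $1/3$. Only one call can be in progress at a time, so $\rho\notin\Lambda$.

The first assertion rests on the following notion. For a matching $m$, an *alternating* path uses edges outside and inside $m$ in turn. It is *augmenting* if it joins two distinct vertices not covered by $m$. Given $H\subseteq E$, call a matching $M$ of $G$ **$H$-admissible** if no free vertex is an end of an augmenting path for $M\cap H$ in $H$. Note that $M\cap H$ need not be a maximum matching of $H$, since both ends of an augmenting path may be held by calls outside $H$.

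We first show that $M(t)$ is almost always admissible for the set of longest orbits. We then show that admissibility drains these orbits when the loads are below $2/3$.

### 3.1 Calls in progress at a typical time

Consider a sequence of copies of the network with $|X^k(0)|\le r_k$, where $r_k\to\infty$. Fix $L>1$, and let $\tau$ be uniform on $[r_k,Lr_k]$ and independent of the process. The calls initially in progress have ended by time $r_k$. We mostly omit the index $k$, and write w.h.p. for "with probability tending to one".

Successive calls of a class occupy disjoint intervals of i.i.d. lengths. The expected number of starts in $[0,t]$ is therefore $O(1+t)$. Each holding time is independent of the past at its start, so
$$P(\text{some remaining holding time at }\tau\text{ exceeds }K)\le c\max_e E[B_e;B_e>K], \tag{2}$$
with $c$ independent of $K$ and of large $k$.

Add a reference index $0$ with $z_0=1$. Pass to a subsequence along which every ratio $Y_{ef}=z_e(\tau)/z_f(\tau)$, for $e,f\in E^+\cup\{0\}$, converges in law to some $Y^\infty_{ef}\in[0,\infty]$. For fixed $K$ and $j$,
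$$\limsup_k P(K\le Y_{ef}\le j^3)\le P(K\le Y^\infty_{ef}<\infty),$$
and the right side vanishes as $K\to\infty$. A diagonal argument gives $\omega=\omega_k\to\infty$ so slowly that the events
$$\Gamma_K=\{\text{no }Y_{ef}\text{ lies in }(K,\omega^3]\}$$
satisfy
$$\lim_{K\to\infty}\ \liminf_k P(\Gamma_K)=1. \tag{3}$$

In any state, define the *rank* of $e$ as the number of indices $f$ with $z_e>\omega^2z_f$. A class is *large* if its rank is positive, and *small* otherwise. All attempt rates are bounded below. Hence, for large $k$, the reference index and the outgoing classes have rank zero.

On $\Gamma_K$, with $K\ge1$ and $\omega>K^2$, the relation $Y_{ef}\le K$ is a total preorder. Thus at time $\tau$, equal ranks mean rates within a factor $K$, and unequal ranks mean rates differing by a factor above $\omega^3$. In particular, small classes have $z_e(\tau)\le K$.

A state is *settled* if no large class is available. An *epoch* is the start or end of a call. Using the ranks at time $\tau$, we call the window $[\tau,\tau+T]$ *tidy* if its initial state is settled and its epochs split into consecutive blocks, each ending in a settled state and having one of two forms:

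- **(i)** a single start or end of a small call;
- **(ii)** the end of a large call, after which no class of higher rank is available, followed within one time unit by the start of a call of the same rank.

**Lemma 1.** *For each fixed $T$, the window is tidy w.h.p.*

*Proof.* A given instant lies in the window with probability at most $T/((L-1)r_k)$. The numbers of epochs and arrivals in the window therefore have bounded means. The same holds with $T+1$ in place of $T$. We establish four properties, each holding w.h.p.

*(a) Ranks do not change.* The factors by which the rates vary over $[\tau,\tau+T+1]$ are tight. By (3), w.h.p. the ranks are constant on this interval, and $z_e(t)>\omega^2z_f(t)$ throughout it whenever $e$ outranks $f$ at time $\tau$. Let $\zeta$ be the first time $t\ge\tau$ at which one of these inequalities fails.

*(b) The states at $\tau$ and $\tau+T$ are settled.* In an unsettled state, calls start at a rate at least a constant times $\omega^2$. Only $O(r_k)$ starts are expected up to time $Lr_k+T$. Hence the expected time spent unsettled is $O(r_k/\omega^2)$.

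*(c) Ends in the window are more than $\eta=(|V|+1)/\omega$ apart.* Mark a call if its holding time is at most $\eta$, or if it ends within $\eta$ of the end of a call that was in progress when it started. Given the past, a starting call is marked with probability at most
$$(|V|+1)\max_e\sup_s P(s\le B_e\le s+2\eta),$$
which tends to zero by continuity. The expected number of marked calls ending in the window thus tends to zero. If two ends in the window are within $\eta$, the call that started later is marked.

*(d) The highest rank wins quickly.* Consider an epoch $t<\zeta$ that leaves an unsettled state, and the next attempt made by one of the classes then available. Before $\zeta$, their total attempt rate exceeds $\omega^2$. Those not of the highest available rank contribute a share at most $|E^+|/\omega^2$. So, outside an event of conditional probability at most $e^{-\omega}+|E^+|/\omega^2$, either $\zeta\le t+1/\omega$, or this attempt comes within time $1/\omega$ from a class of the highest available rank. Since the number of epochs is tight, w.h.p. the latter holds at all such epochs in the window.

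Assume (a)–(d). From a settled state, the next epoch is a small start or an end. A small start leaves the state settled. An end is followed by a run, possibly empty, of at most $|V|$ large starts, each of the highest available rank, until the state is settled again. By (c) no other end interrupts this run, and by (b) it finishes inside the window.

Let $\Psi(t)$ be the sum of the ranks of the calls in progress, computed in the state $X(t)$. A class is available just after one of its calls ends. Hence no block decreases $\Psi$, and a block not of form (i) or (ii) increases it. Therefore w.h.p.
$$\Psi(\tau+T)-\Psi(\tau)\ge \mathbf 1\{\text{the window is not tidy}\}.$$
But $\Psi$ is bounded and $\tau$ is uniform on an interval of growing length, so $E\Psi(\tau+T)-E\Psi(\tau)\to0$. ∎

Let $\mathcal B_K$ be the event that $\Gamma_K$ holds and that, at time $\tau$:

- all remaining holding times are at most $K$;
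- the set $H$ of classes of highest rank consists of large classes;
- $M(\tau)$ is not $H$-admissible.

**Lemma 2.** *For each fixed $K\ge1$, $P(\mathcal B_K)\to0$.*

*Proof.* Choose $0<a_1<a_2$ with $P(a_1\le B_e\le a_2)\ge1/2$ for all $e$, and put $T=(|V|+2)(K+a_2+1)$. We show that, given any state in $\mathcal B_K$, the window fails to be tidy with probability at least some $p>0$, for all large $k$. Lemma 1 then gives the result.

We may assume that the state is settled. Let $u_0,u_1,\dots,u_{2j+1}$ be an augmenting path in $H$ with $u_0$ free. We impose three requirements, the last two only until tidiness is first violated.

1. In the window no fresh call arrives and no small class makes an attempt.
2. Every new holding time lies in $[a_1,a_2]$.
3. When a large call ends and the next epoch is a start, the same class starts again, with one exception. If the call $u_1u_2$ ends while $u_0$ is idle, then $u_0u_1$ starts, and $u_2,\dots,u_{2j+1}$ becomes the current path.

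Requirement 1 holds if a Poisson process of rate $\sum_e\lambda_e+K|E^+|$, which dominates the excluded events up to the first of them, has no point in the window. Condition on this.

Under requirement 2, at most $J=|V|(2+T/a_1)$ calls meet the window. For large $k$, the total retrial rate of each large class therefore stays between $z_e(\tau)/2$ and $z_e(\tau)$. Suppose a large call ends. If a class of higher rank becomes available, tidiness is violated. Otherwise the prescribed class is available and has the highest available rank, so it has a share at least $1/(2K|E|)$ of the rate of starts. The requirements thus hold with probability at least
$$p=\exp\Big(-T\Big(\sum_e\lambda_e+K|E^+|\Big)\Big)\,(4K|E|)^{-J}.$$

It remains to show that a tidy window cannot meet the requirements. In such a window no small call starts, and every start other than an exceptional one reuses the servers just released. So $u_0$ is idle by time $\tau+K$, and stays idle until it is used in an exceptional start. If $j\ge1$, that start occurs within a further $K+a_2+1$ time units. It leaves $u_2$ idle at the head of a shorter augmenting path.

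After $j$ such steps, the path is a single edge of $H$ with one idle end. Its other end is idle or engaged in a call outside $H$. In the first case the state is not settled. In the second, the end of that call makes a class of higher rank available. Either violation occurs by time $\tau+T$. ∎

### 3.2 Fluid limits

For $1\le t\le L$, define
$$x^k_e(t)=\frac{b_eN_e(r_kt)}{r_k},\qquad \Theta^k_M(t)=\int_1^t\mathbf 1\{M(r_ks)=M\}\,ds .$$
For a probability vector $\pi$ on matchings, write $s_e=\sum_{M\ni e}\pi_M$.

**Lemma 3.** *The sequence $(x^k,\Theta^k)$ is tight. Every limit $(x,\Theta)$ is almost surely Lipschitz, with $\sum_ex_e(1)\le1+\sum_e\rho_e$. For almost every $t$, the probability vector $\pi=\Theta'(t)$ satisfies*
$$x_e'(t)=\rho_e-s_e \tag{4}$$
*and is supported on $H(t)$-admissible matchings, where $H(t)=\{e:x_e(t)>0\}$.*

*Proof.* An orbit size changes by arrivals minus starts. The law of large numbers for arrivals and holding times gives
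$$x^k_e(t)-x^k_e(1)-\rho_e(t-1)+\sum_{M\ni e}\Theta^k_M(t)\to0$$
uniformly in probability. Here a partly completed call contributes $o(r_k)$, as does the largest of $O(r_k)$ i.i.d. integrable variables. The law of large numbers also gives the bound at $t=1$. Since each $\Theta^k_M$ is 1-Lipschitz, tightness and (4) follow.

For admissibility, pass to a further subsequence as in Sect. 3.1. Fix a nonempty $H$, a matching $M$ that is not $H$-admissible, and $\delta\in(0,1)$. For $\kappa>0$, let
$$U_\kappa=\{x:\ \delta<x_e<1/\delta\ \ (e\in H),\ \ x_f<\kappa\ \ (f\notin H)\},\qquad U=\bigcap_{\kappa>0}U_\kappa .$$
The set $U_\kappa$ is open, so lower semicontinuity gives
$$E\int_1^L\mathbf 1\{x(t)\in U\}\,d\Theta_M(t)\le(L-1)\liminf_kP\big(M(\tau)=M,\ x^k(\tau/r_k)\in U_\kappa\big). \tag{5}$$

On the event on the right and for large $k$, rates within $H$ differ by a factor at most $c/\delta^2$. They exceed all other rates, including $z_0$, by a factor at least $\delta/(c\kappa)$. Here $c\ge1$ depends only on the network.

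Take $K\ge c/\delta^2$ and then $\kappa<\delta/(cK)$. If $\Gamma_K$ also holds, then $H$ is exactly the set of classes of highest rank, and these classes are large. The probability in (5) is therefore at most $P(\mathcal B_K)+P(\Gamma_K^c)$ plus the bound (2). By Lemma 2 and (3), letting $K\to\infty$ shows that the left side of (5) is zero. Finally let $\delta\downarrow0$ and sum over the finitely many pairs $(H,M)$. ∎

Call $(H,\pi)$ a *fluid pair* if $H\neq\emptyset$, $\pi$ is supported on $H$-admissible matchings, and $s_f=\rho_f$ for all $f\in E\setminus H$. A nonnegative function has derivative zero at any interior zero where it is differentiable. So, by (4), $(H(t),\Theta'(t))$ is a fluid pair for almost every $t$ with $x(t)\ne0$.

**Lemma 4.** *The network is stable if there is $\theta>0$ such that every fluid pair satisfies*
$$\sum_{e\in H}(s_e-\rho_e)\ge\theta. \tag{6}$$

*Proof.* We follow Dai (1995). By (4) and (6), $\sum_ex_e$ decreases at rate at least $\theta$ while it is positive. With $L=1+(1+\sum_e\rho_e)/\theta$, every limit has $x(L)=0$.

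The variables $x^k(L)$ are uniformly integrable, because the orbits grow only by Poisson arrivals. For every $K$, the expected sum of the remaining holding times at $Lr_k$ is at most $|V|K+O(r_k)\max_eE[B_e;B_e>K]$, so it is $o(r_k)$. Thus $E|X^k(Lr_k)|=o(r_k)$. As the initial states were arbitrary, there is $r_0$ such that
$$E_\xi\big|X(L|\xi|)\big|\le|\xi|/2\qquad\text{whenever }|\xi|>r_0 .$$
Iterating this bound shows that $\{|X|\le r_0\}$ is reached from $\xi$ in mean time at most $2L|\xi|$.

From this set, the empty state is reached within a fixed time $T_0$ with probability bounded below. It suffices that no new calls are generated and that the boundedly many calls present are completed. Also $E_\xi|X(T_0)|$ is bounded on this set. Repeated trials give a mean hitting time $O(1+|\xi|)$ for the empty state. The first state visited after the empty state has finite mean size, so the mean return time is finite. ∎

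### 3.3 Service provided by admissible matchings

Regard $H$ as a graph on the vertices that its edges meet. Let $D$ be the set of vertices missed by some maximum matching of $H$. Let $A$ be the set of their neighbors outside $D$, and $C$ the set of remaining vertices.

The Gallai–Edmonds theorem (Lovász and Plummer 1986, Theorem 3.2.1) states the following. Each component of the subgraph induced by $D$ is *factor-critical*, meaning that deleting any one vertex leaves a graph with a perfect matching. Every maximum matching matches all but one vertex of each such component within that component, and matches the vertices of $A$ into distinct components.

Let $S\subseteq D$ be the set of vertices that form one-point components. All their neighbors lie in $A$. The other components have at least three vertices and are not bipartite.

**Lemma 5.** *Let $M$ be $H$-admissible. Then all free vertices of $H$ lie in $D$, and there is a set $I\subseteq A$ with the following properties.*

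- *(a) $M\cap H$ matches each vertex of $I$ to a vertex of $D$. We call these vertices of $D$ tied.*
- *(b) Each component of $D$ contains at most one vertex that is free or tied.*
- *(c) If $u\in S$ is free or tied, all its neighbors belong to $I$.*

*Proof.* Put $m=M\cap H$. Let $F$ be the set of free vertices of $H$, and let $Z\supseteq F$ be the set of vertices on $m$-alternating paths starting in $F$.

If $m$ is not maximum, it has an augmenting path $P$. We claim that $P$ avoids $Z$. It avoids $F$, by admissibility. Suppose an alternating path from $F$ first meets $P$ at $w$. Its edge into $w$ is not in $m$, since $P$ contains every edge of $m$ that touches it. Continue from $w$ along $P$, beginning with the edge of $m$ at $w$, or stop if $w$ is uncovered. This gives an augmenting path from $F$, a contradiction.

Augmenting along $P$ changes only edges with both ends in $P$. An alternating path from $F$ for the new matching, cut at its first vertex in $P$, would thus also be $m$-alternating. So none reaches $P$. The alternating paths from $F$ are unchanged, and none becomes augmenting. Repeating this step gives a maximum matching $m^*$ that misses $F$, has the same alternating paths from $F$, and agrees with $m$ at every vertex of $Z$. In particular $F\subseteq D$.

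Let $O$ be the set of vertices of $S$ reached from $F$ by an alternating path of even length, possibly zero. Let $I$ be the set of their neighbors. Then $I\subseteq A\cap Z$, so $m$ matches $I$ as $m^*$ does. This gives (a). A free or tied vertex is not matched by $m^*$ within its component, which gives (b).

For (c), it suffices to show that every tied $w\in S$ lies in $O$. Let $v\in I$ be its mate, and take an even alternating path from $F$ to a neighbor of $v$ in $O$. If $v$ is not on this path, extend the path through $v$ to $w$. If $v$ is on it, then $v$ has an odd position, because switching $m^*$ along the path shows that vertices in even positions lie in $D$. The next vertex is then $w$. In both cases $w\in O$. ∎

Fix a fluid pair $(H,\pi)$ and draw $M$ from $\pi$. For a vertex $v$ of $H$, let $i_v$, $q_v$ and $p_v$ be the probabilities that $v$ is free, tied, and in $I$, respectively. Put
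$$\ell(v)=\sum_{e\in H,\ e\ni v}\rho_e,\qquad d(v)=\sum_{e\in H,\ e\ni v}(s_e-\rho_e).$$
Since $s_f=\rho_f$ outside $H$ and $\sum_{e\in E,\,e\ni v}s_e=1-i_v$, we have
$$d(v)=1-\rho(v)-i_v,\qquad \sum_vd(v)=2\sum_{e\in H}(s_e-\rho_e). \tag{7}$$
Lemma 5(a) gives
$$\sum_{u\in D}q_u=\sum_{v\in A}p_v,\qquad d(u)\ge q_u-\ell(u). \tag{8}$$

*Proof of Theorem 1.* Let $\varepsilon=2/3-\max_v\rho(v)>0$. The load of a dummy is at most that of its server, so (7) gives $d(v)\ge1/3+\varepsilon-i_v$ at every vertex of $H$. Set
$$W=\{u\in S:\ i_u+q_u>1/3\}.$$
We bound $d$ on four kinds of vertices.

- If $v\in A\cup C$, then $i_v=0$, so $d(v)\ge1/3+\varepsilon$.
- If $Q$ is a component of $D$ with at least three vertices, Lemma 5(b) gives $\sum_Qd(u)\ge1+3\varepsilon-\sum_Qi_u\ge3\varepsilon+\sum_Qq_u$.
- If $u\in S\setminus W$, then $d(u)\ge1/3-i_u\ge q_u$.
- If $u\in W$, then $d(u)\ge q_u-\ell(u)$ by (8).

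Since $H$ has an edge, one of the first two cases occurs. Summing and using (8) gives
$$\sum_vd(v)\ \ge\ \varepsilon+\sum_{v\in A}\Big(\frac13+p_v\Big)-\sum_{u\in W}\ell(u). \tag{9}$$

Let $A_W\subseteq A$ be the set of neighbors of $W$. By Lemma 5(c), $p_v>1/3$ for every $v\in A_W$. Every edge of $H$ at $W$ has its other end in $A_W$. Therefore
$$\sum_{u\in W}\ell(u)\le\sum_{v\in A_W}\ell(v)\le\frac23|A_W|\le\sum_{v\in A_W}\Big(\frac13+p_v\Big).$$
By (7) and (9), condition (6) holds with $\theta=\varepsilon/2$. Lemma 4 completes the proof. ∎

## 4 Performance and reliability analysis

### 4.1 Capacity of bipartite networks

A network is *bipartite* if its servers can be split into two sides so that every internal class joins the two sides.

**Theorem 2.** *Consider a bipartite network.*

*(a) Suppose that every server on one side has at most two partners. Then the network is stable if and only if $\rho(v)<1$ for all $v$.*

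*(b) With no restriction on partners, suppose that $\rho(v)<1$ for all $v$. If, from some initial state, $N(t)/t$ converges in probability, then its limit is zero.*

*Proof.* Place each dummy on the side opposite its server, so that $G$ is bipartite. For a fluid pair we then have $D=S$. By Lemma 5 and (7),
$$d(v)=1-\rho(v)\qquad\text{for every vertex }v\notin D\text{ of }H. \tag{10}$$

(a) Necessity follows from (1). For sufficiency, let $V_1,V_2$ be the sides of $H$, where servers in $V_2$ have at most two partners. Let $D_1=D\cap V_1$, and let $A_2\subseteq A$ be the set of its neighbors. The set
$$R=(V_1\setminus D_1)\cup A_2$$
meets every edge of $H$ and avoids $D$. We claim that $s_e=0$ for every edge $e=uv$ of $H$ with $u\in V_1\setminus D_1$ and $v\in A_2$.

Choose a neighbor $w\in D_1$ of $v$. A maximum matching missing $w$ matches $v$ to another vertex $w'\in D_1$. Thus $v$ has three distinct neighbors $u,w,w'$. It is therefore a server, and one of these neighbors is a dummy. Any dummy neighbor of $v$ lies in $D$, because a maximum matching either misses it or matches it to $v\in A$.

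Whenever $e\in M$, this dummy is free. Lemma 5(c) then gives $v\in I$, so $v$ is matched into $D$. This contradicts $u\notin D$ and proves the claim.

The sum $\sum_{v\in R}d(v)$ counts every edge of $H$ once, except those inside $R$, which it counts twice. The latter have $s_e-\rho_e<0$. By (10),
$$\sum_{e\in H}(s_e-\rho_e)\ge\sum_{v\in R}d(v)\ge1-\max_v\rho(v),$$
and Lemma 4 applies.

(b) Apply Lemma 3 with the given initial state and $L=2$. Convergence of $N(t)/t$ forces $x(t)=t\,x(1)$. On the event $x(1)\ne0$, the set $H(t)$ is constant and nonempty. Since $D=S$ contains no edge, $H$ has a vertex $v\notin D$. By (4) and (10), $\sum_{e\ni v}x_e(t)$ is strictly decreasing, which is impossible. ∎

Part (a) covers lines, even rings and stars of any size. More generally, it covers every network of hubs and branches in which calls join a hub to a branch and each branch deals with at most two hubs. External and outgoing calls are allowed at every server. For one server it reduces to the condition of Senthil Kumar et al. (2015).

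### 4.2 Server availability and failure frequency

Once stability is known, the reliability indices follow from conservation of flow. Let $o$ denote the outgoing class of server $v$. The server is free for a fraction $1-\rho(v)$ of the time, and each unit of idle time generates on average $\alpha_vb_o$ units of outgoing holding time. Its idle probability is therefore
$$P_0(v)=\frac{1-\rho(v)}{1+\alpha_vb_o}.$$
The frequency of failures interrupting its calls, and the probability that it is not held up by a repair, are
$$P_f(v)=\sum_{e\in E,\ e\ni v}\lambda_e\mu_e\beta_e+\alpha_v\mu_o\beta_oP_0(v),$$
$$P_a(v)=1-\sum_{e\in E,\ e\ni v}\lambda_e\mu_e\beta_e\gamma_e-\alpha_v\mu_o\beta_o\gamma_oP_0(v).$$

## 5 Example and discussion

Theorem 2(a) and the result of Bonald and Feuillet (2010) might suggest that $\rho\in\Lambda$ always suffices. We now show that it does not.

Take servers $0,1,2,3,1',2',3'$. Holding times are exponential with mean one, and there are no failures or outgoing calls to outside customers. Define a load vector $\rho^*$ as follows.

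| Classes | Load of each class |
|---|---|
| $12,\ 1'2'$ | $1/9$ |
| $13,\ 23,\ 1'3',\ 2'3'$ | $4/9$ |
| $11',\ 02,\ 02'$ | $1/3$ |
| one external class at each server other than $0$ | $1/90$ |

The graph consists of two triangles, joined directly and through server $0$. Each triangle server has load $0.9$, and server $0$ has load $2/3$.

**Theorem 3.** *Fix any positive retrial rates in this network, and let $\nu$ be the smallest retrial rate of an external class. Let $\rho=(1-\varepsilon)\rho^*$, where $0<\varepsilon\le10^{-6}\nu/(\nu+6)$. Then $\rho\in\Lambda$, but*
$$\liminf_{t\to\infty}\frac1t\,E\sum_eN_e(t)>0.$$
*In particular, the network is unstable.*

*Proof.* Give weight $1/3$ to the matching $M_0=\{11',23,2'3'\}$. Give weight $1/9$ to each of the three matchings formed by $\{02,13\}$ and one edge of the primed triangle, and to each of their mirror images. For one tenth of each of these six weights, add the external class at the uncovered triangle server. The resulting mixture is $\rho^*$, so $\rho\in\Lambda$.

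Let $\mathcal L$ be the generator of the Markov chain $(N,M)$. Put $w_e=2$ on triangle edges, $w_e=1$ on $11',02,02'$, and $w_e=0$ on external classes. Define the *waste* of a matching by
$$\Delta(M)=5-\sum_{e\in M}w_e .$$
A matching has at most one edge in each triangle and at most three internal edges. So $\Delta$ is a nonnegative integer, and it vanishes exactly when all three bounds are attained. The only matching with $\Delta=0$ that contains $11'$ is $M_0$.

Let $Y_e=N_e+\mathbf 1\{e\in M\}$ and $Y=\sum_ew_eY_e$. Since $\sum_ew_e\rho_e^*=5$,
$$\mathcal LY=\Delta-5\varepsilon,\qquad \mathcal LY_{11'}\ge\frac{1-\varepsilon}3-\mathbf 1\{M=M_0\}-\Delta. \tag{11}$$
Thus stability would require frequent use of $M_0$ and almost no waste. We show that these demands conflict.

Let $\mathcal R$ be the set of matchings under which none of $12,13,1'2',1'3'$ is in progress or available. It has three properties.

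- It contains $M_0$, and $\Delta\ge1$ on $\mathcal R\setminus\{M_0\}$.
- No start leads out of $\mathcal R$.
- If all six triangle servers are busy, no end leads out of $\mathcal R$. Indeed, no call then in progress occupies both servers of one of the four listed classes.

Let $n_1,\dots,n_6$ be the external orbit sizes, and put
$$h=-\log\Big(\frac16\sum_{j=1}^6e^{-n_j}\Big).$$
Then $0\le h\le\min_jn_j+\log6$. The function $h$ is increasing and changes by at most one when one orbit changes by one. An arrival to a shortest orbit raises it by at least $(1-e^{-1})/6>1/10$.

Let $y$ be the number of external calls in progress. With $K=1+6/\nu$, define
$$\Phi=(h+Ky)\,\mathbf 1\{M\in\mathcal R\}.$$
Only the end of a call can lower $\Phi$. There are four cases.

1. If $M\notin\mathcal R$, then $\Phi=0$ and $\mathcal L\Phi\ge0$.
2. If $M=M_0$, ends leave $\Phi$ unchanged. All external arrivals are blocked, and each external class arrives at rate at least $1/100$. Hence $\mathcal L\Phi\ge\kappa$, where $\kappa=10^{-3}$.
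3. If $M\in\mathcal R\setminus\{M_0\}$ and all triangle servers are busy, then $\mathcal L\Phi\ge-6K$.
4. If $M\in\mathcal R$ and a triangle server is idle, its external retrials occur at rate at least $\nu(h-\log6)$. Each raises $\Phi$ by at least $K-1=6/\nu$. Ends occur at total rate at most six, and each costs at most $h+6K$. Hence $\mathcal L\Phi\ge6(h-\log6)-6(h+6K)\ge-47K$.

Together these give
$$\mathcal L\Phi\ge\kappa\,\mathbf 1\{M=M_0\}-47K\Delta. \tag{12}$$

Put $\Xi=\Phi+\kappa Y_{11'}+(47K+\kappa)Y$. By (11), (12) and $\varepsilon\le10^{-6}/K$,
$$\mathcal L\Xi\ge\frac{\kappa(1-\varepsilon)}3-5\varepsilon(47K+\kappa)\ge3\cdot10^{-4}-240K\varepsilon\ge6\cdot10^{-5}.$$
Both $\Xi$ and the jump rates are at most a constant times $1+\sum_eN_e$. This sum grows only by Poisson arrivals, so Dynkin's formula applies and gives the linear growth. In a stable network, $N(t)/t$ would tend to zero in probability and, by the same Poisson bound, in mean. ∎

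The loss arises from switching. While $M_0$ is in use, all six external orbits grow. When the network leaves $M_0$, these callers seize the released servers and hold them for a time comparable to the backlog they have built up. Switching less often therefore makes each switch proportionally more costly. The retrial rates of the internal classes play no part in the proof. The bound on $\varepsilon$ is very small and has not been optimized.

## 6 Conclusion

We have studied networks of unreliable servers that call one another, with Poisson arrivals, exponential retrials and general service and repair times. Independent redialing is stable on every graph when all server loads are below $2/3$, and no scheduler can guarantee a larger common bound. The single-server condition, load below one, remains exact for bipartite networks with at most two partners per server on one side. With seven servers, redialing can already fail at loads inside the capacity region.

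We have not determined whether every bipartite network with loads below one is stable. Theorem 2(b) only excludes backlogs growing at a steady positive rate. Our compactness argument also gives no bound on waiting times. These questions, and the extension to stations with several servers or to failures that release the other party, remain for further study.
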